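# Scale-Invariant Residual Independence Losses Can Need Exponentially Many Samples for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) learn nonlinear additive noise models (ANMs) by minimizing the joint dependence of the residuals, and give a consistency guarantee for a fixed number $d$ of variables. We determine how the required sample size grows with $d$ for losses that are invariant to shifting and rescaling each residual, such as dHSIC with median bandwidths. Consider bounded variables and additive mechanisms with total Lipschitz constant at most $\Lambda$ per node, where $\Lambda$ is an even integer. The task is to rank the true model above every fit in which some residual has a fixed amount of dependence on a non-descendant. In the worst case, the best invariant loss needs $\Lambda^{(1+o(1))d}$ samples, and this many suffice. A criterion that also sees the regressors needs only $O(d^2)$. The sharp lower bound uses noise concentrated near the integers. A bound with a smaller exponent holds for smooth identifiable ANMs of in-degree one. There, even with exact regression functions, a wrong causal order scores at least as well as every true order with probability arbitrarily close to one.

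## 1. Introduction

In an additive noise model, each variable is a function of its parents plus independent noise. Under mild conditions, the distribution determines the underlying directed acyclic graph (DAG) (Peters et al., 2014). A candidate model can therefore be judged by its residuals.

There are two ways to do this. One asks whether each residual is independent of its regressors, as in RESIT (Mooij et al., 2009; Peters et al., 2014). The other asks whether the residuals are independent of one another (Pfister et al., 2018; Chakraborty & Zhang, 2019). The second gives a single loss that needs no ordering of the variables, which suits continuous optimization. Berrevoets et al. (2025) used it for linear models.

Yao et al. (2026) extended this approach to nonlinear ANMs. Their Theorem 3.1 allows any oracle dependence measure. Their Corollary 3.4 states that, for fixed $d$, the empirical minimizer contains the true graph with probability tending to one. They name the weakness of existing dependence measures in high dimension as a limitation. This raises the question of whether a better measure could give a guarantee with polynomially many samples.

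In this work, we show that no scale-invariant measure can. The residuals determine the regressors, but recovering the regressors means running the structural equations, and bounded nonlinear equations can be chaotic. A strong dependence between a residual and an omitted parent then appears among the residuals only at an exponentially fine scale.

**Related Works:** Kpotufe et al. (2014) and Mooij et al. (2016) prove consistency for bivariate ANMs. The loss of power of particular kernel and distance statistics in high dimension is documented by Ramdas et al. (2015), Yao, Zhang & Shao (2018) and Zhu et al. (2020). Those results leave open that another statistic does better. Cribeiro-Ramallo et al. (2026) give lower bounds for estimating the value of HSIC, which is a different task from ranking models.

Minimax bounds for independence testing cover all statistics (Berrett et al., 2021; Albert et al., 2022), but they use general multivariate alternatives. Our models are built from univariate Lipschitz functions, and the same task is solvable from polynomially many samples when the regressors are available. We know of no earlier separation between the two ways of judging residuals.

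Several of our tools are classical. Telgarsky (2016) used iterated triangle waves for depth separation, and our mixing estimate follows Lasota & Yorke (1973). Random bump alternatives go back to Ingster (1987). Shah & Peters (2020) hide dependence in low-order digits. We also use a self-similar law of the type studied by Fabius (1966), tensorization of maximal correlation (Witsenhausen, 1975), and triangular dither (Gray & Stockham, 1993).

**Contributions:**

1. We construct Lipschitz ANMs in which an edge can be dropped while exponentially many residual vectors remain nearly indistinguishable from a sample of independent variables. This holds for every statistic and allows Gaussian noise (Theorem 3.1).

2. For bounded additive models with even Lipschitz bound $\Lambda$, we find the exact exponent of the worst-case sample size at which an invariant loss ranks the truth above all fits with a fixed misfit. That sample size lies between $\Lambda^{d-4\sqrt d}$ and $O(d^3\Lambda^d)$, against $O(d^2)$ with access to the regressors (Theorem 3.2).

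3. We show that DAG search with an invariant loss and exact regression functions can need $e^{\Omega(d)}$ samples on smooth identifiable ANMs whose graphs are unions of paths (Theorem 3.4).

## 2. Preliminaries

**ANMs and fits.** An ANM with DAG $\mathcal G_0$ has the form $X_j=f_j(\mathbf{PA}_j)+\varepsilon_j$, $1\le j\le d$, with mutually independent noise. A *fit* $F$ consists of a DAG $\mathcal G$ and functions $F_j$ of the parents of $j$ in $\mathcal G$. Its residuals are $R^F_j=X_j-F_j(X)$. On $n$ i.i.d. observations they form a matrix $\mathbf R^F\in\mathbb R^{n\times d}$. We write $f$ for the true fit.

**Notations:** $\mathcal G\ge\mathcal G_0$ means that $\mathcal G$ contains $\mathcal G_0$. TV is total variation distance, and $\widehat{\operatorname{Cov}}$ is covariance under the empirical distribution. The letter $U$, with or without indices or primes, denotes independent uniform variables on $[0,1]$.

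**Invariant losses.** An *invariant loss* is a measurable map $L:\mathbb R^{n\times d}\to\mathbb R$ that is unchanged when any column $r$ is replaced by $ar+b\mathbf 1$ with $a>0$. It scores a fit by $L(\mathbf R^F)$. It may depend on $n$ and $d$, and need not be continuous or efficiently computable.

Every statistic of standardized or ranked residuals is invariant. So is dHSIC with Gaussian kernels and the median bandwidth for each residual. Yao et al. (2026) use this kernel and bandwidth rule in their experiments.

**The model class.** Let $\mathcal F(d,\Lambda)$ be the set of fits of the form

$$F_j(x)=c_j+\sum_{k\in \mathrm{pa}_{\mathcal G}(j)}F_{jk}(x_k),\qquad \sum_k\operatorname{Lip}(F_{jk})\le\Lambda .$$

Let $\mathcal M(d,\Lambda)$ be the set of ANMs with $f\in\mathcal F(d,\Lambda)$ and $X\in[0,3]^d$ almost surely. The *misfit* of $F$ is

$$\Delta(F)=\sup\ \operatorname{Cov}\big(\varphi(R_j^F),\psi(X_k)\big).\tag{1}$$

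The supremum is over nodes $j$, non-descendants $k\ne j$ of $j$ in $\mathcal G$, and 1-Lipschitz functions $\varphi,\psi$. The true fit has $\Delta(f)=0$.

A criterion *$\gamma$-separates* at sample size $n$ if the following holds for every model in $\mathcal M(d,\Lambda)$. On an event of probability at least $0.9$, it gives $f$ a strictly smaller value than every $F\in\mathcal F(d,\Lambda)$ with $\Delta(F)\ge\gamma$. Fixing $\gamma$ excludes lower bounds that come merely from weak edges.

**The triangle wave.** Throughout, $\Lambda\ge2$ is an even integer and

$$T(x)=\operatorname{dist}(\Lambda x,2\mathbb Z).$$

This function is 1-periodic, has range $[0,1]$, and has slopes $\pm\Lambda$.

*Example 2.1.* Let $\Lambda=4$, let $X_1$ be uniform on $[0,1]$, and let $X_j=T(X_{j-1})+\varepsilon_j$ for $2\le j\le d$, with arbitrary independent noise. The fit that omits the last edge has residuals

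$$(X_1,\varepsilon_2,\dots,\varepsilon_{d-1},\,W+\varepsilon_d),\qquad W=T(X_{d-1}).$$

The omitted term $W$ has variance $1/12$ for every $d$ and is a 4-Lipschitz function of the omitted parent. It is also a function of the first $d-1$ residuals, but its slope in the first of them is $\pm4^{d-1}$.

## 3. Limits of learning by dependence measures

### 3.1. A missing edge can be invisible in the residuals

We use the following model on $d=K+D+1$ variables, with $K\ge1$ and $D\ge2$. The sources $Z_1,\dots,Z_K$ are i.i.d. with a 1-Lipschitz distribution function $\Phi$, and

$$Y_0=\frac1K\sum_{k=1}^K\big(Z_k+g_k(Z_k)\big)+\varepsilon_0,\qquad Y_t=T(Y_{t-1})+\varepsilon_t\quad(1\le t\le D).\tag{2}$$

Write $W=T(Y_{D-1})$. The *pruned fit* deletes the edge $Y_{D-1}\to Y_D$ and keeps all other mechanisms. Its last residual is $W+\varepsilon_D$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$, $n\ge1$ and $N=27Kn(2n/\alpha)^{2/K}$. Assume one of the following.*

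*(a) $2\sqrt n\,N\le\alpha(\Lambda/2)^D$, with arbitrary noise laws.*

*(b) $2N\le\Lambda^D$, and each of $\varepsilon_1,\dots,\varepsilon_{D-1}$ lies almost surely within $\tau=\alpha/(2nD\Lambda^D)$ of an integer.*

*Then there is a distribution over 1-Lipschitz functions $g_1,\dots,g_K:\mathbb R\to[0,1/(27n)]$ with the following property. Draw $g$ once, and then draw $n$ observations from (2). The array $(Z_i,\varepsilon_i,W_i)_{i\le n}$ is within TV distance $\alpha$ of $(Z_i,\varepsilon_i,U_i)_{i\le n}$, where the $U_i$ are independent of everything else.*

*In particular, for every level-$\alpha'$ test of mutual independence there is a $g$ for which the test rejects the residuals of the pruned fit with probability at most $\alpha'+\alpha$.*

For $K=1$ and $\Lambda=4$, the graph is a path and condition (a) reads $864\,n^{7/2}\le\alpha^32^d$. All sources and noise terms may be standard Gaussian.

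The proof, in Appendix C.1, gives each observation its own tiny random shift through $g$. The chain expands that shift until $W$ is almost uniform given all the noise terms.

### 3.2. The exact exponent

Theorem 3.1 leaves a loss only the marginal laws of the residuals to work with. To remove that information as well, we use a noise law whose shape is unchanged by adding a uniform variable. For an integer $m\ge2$, put $\kappa=m^3+1$ and let

$$\mu_m=\text{the law of }\sum_{l\ge1}\kappa^{-l}U_l .\tag{3}$$

It has a density and is supported on $[0,m^{-3}]$. If $\varepsilon\sim\mu_m$, then $U+\varepsilon$ has the law of $\kappa\varepsilon$.

**Theorem 3.2.** *Fix an even $\Lambda\ge2$ and $0<\gamma\le1/(12\Lambda)$. There is $C=C(\Lambda,\gamma)$ such that, for all sufficiently large $d$:*

1. *No invariant loss $\gamma$-separates if $n\le\Lambda^{d-4\sqrt d}$.*
2. *Some invariant loss $\gamma$-separates if $n\ge Cd^3\Lambda^d$.*
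3. *The empirical version of (1) $\gamma$-separates if $n\ge Cd^2$.*

The proof is in Appendix C.2. The first part involves only two candidates, the true fit and the pruned fit. It therefore persists when the causal order and all but one of the mechanisms are supplied.

*Remark 3.3.* Part 1 uses case (b) of Theorem 3.1. If $\Lambda\ge4$ and all noise except $\varepsilon_D$ is uniform on $[0,1]$, the same proof with case (a) gives failure for $n\le(\Lambda/2)^{(2/3-o(1))d}$.

### 3.3. Finite-sample failure of DAG search

The finite-sample analysis of Yao et al. (2026) regresses each variable on its parents in a candidate DAG and minimizes the loss over DAGs. We remove the regression error. Let $\mathbf R^{\mathcal G}$ be the sample matrix of the residuals $X_j-\mathbb E[X_j\mid X_{\mathrm{pa}_{\mathcal G}(j)}]$. Restricted ANMs, the identifiable class used in their analysis, are recalled in Appendix B.

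**Theorem 3.4.** *For every $\beta\in(0,1)$ there is $c>0$ such that the following holds for all large $d$, all $n\le e^{cd}$ and every invariant loss $L$. There is a causally minimal restricted ANM on $d$ variables such that:*

1. *$\mathcal G_0$ is a disjoint union of directed paths. The mechanisms are $C^\infty$ and 4-Lipschitz, and the noise densities are positive and analytic.*
2. *The last edge of each path explains at least 99% of the variance of its endpoint.*
3. *With probability at least $1-\beta$, some DAG obtained by deleting a nonempty set of these last edges has a loss $L(\mathbf R^{\mathcal G})$ no larger than that of any supergraph of $\mathcal G_0$. So does a complete DAG in which these edges are reversed.*

On this event, some global minimizer over DAGs fails to contain $\mathcal G_0$, and some global minimizer over orderings is not a causal order. With any positive penalty per edge, no minimizer over DAGs contains $\mathcal G_0$. This is compatible with consistency for fixed $d$. The proof is in Appendix C.3.

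The perturbation $g$ is needed only because a general loss can inspect arbitrarily fine scales. For losses of limited resolution, the fixed model of Example 2.1 suffices.

**Proposition 3.5.** *Consider the fit that omits the last edge in Example 2.1.*

1. *If the first residual is truncated to $b$ binary digits, the residual matrix is within TV distance $\sqrt n\,2^{b-d+1}$ of a sample from a product law.*
2. *Without truncation, let $Q$ be the law of the residual vector and $Q^\otimes$ the product of its marginals. Then $|\int h\,dQ-\int h\,dQ^\otimes|\le5\cdot2^{-d/2}$ for all 1-Lipschitz $h$ with $|h|\le1$.*

For $d=70$, $n=1000$ and $b=53$, the first bound is below $0.001$.

The second bound affects sparsity penalties, with no invariance assumption. Suppose a dependence measure vanishes on product laws and is $A$-Lipschitz in the bounded-Lipschitz metric of part 2. If a penalty charges more than $5A\,2^{-d/2}$ for the last edge, the pruned fit beats the true fit even with infinite data.

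## 4. Methodology

We now define the two criteria in Theorem 3.2. Constants in a fit affect neither of them, so we normalize $c_j=0$ and $F_{jk}(0)=0$. With $B=3+3\Lambda$, every residual then has absolute value and range at most $B$.

### 4.1. Using the regressors

Let $\widehat\Delta(F)$ be (1) with $\widehat{\operatorname{Cov}}$ in place of $\operatorname{Cov}$. This is a criterion of the RESIT type. It involves no composition of mechanisms, so its test functions have metric entropy $O(d^2)$ at fixed precision.

### 4.2. An invariant loss with the optimal exponent

A loss that sees only residuals can try every way of rebuilding the regressors. Map each column of $\mathbf R$ increasingly and affinely onto $[0,1]$, sending constant columns to zero. Call the result $S$.

A *decoder for node $j$* is a map $\Psi:[0,1]^{d-1}\to[0,3]$ of the following form. Order the nodes other than $j$, compute

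$$x_l=\operatorname{clip}_{[0,3]}\Big(a_ls_l+b_l+\sum_{k\text{ before }l}H_{lk}(x_k)\Big),\tag{4}$$

and output one of the $x_l$. Here $|a_l|,|b_l|\le B$, $H_{lk}(0)=0$ and $\sum_k\operatorname{Lip}(H_{lk})\le\Lambda$. Define

$$L^*(\mathbf R)=\max_j\ \sup_{\varphi,\psi,\Psi}\ \widehat{\operatorname{Cov}}\big(\varphi(S_j),\ \psi(\Psi(S_{-j}))\big),\tag{5}$$

where $\varphi$ is $B$-Lipschitz, $\psi$ is 1-Lipschitz, and both vanish at zero. This loss is invariant. The recursion (4) can amplify errors by a factor of order $\Lambda^d$, which accounts for its sample size.

## 5. Conclusion

Mutual independence of the residuals and independence from the regressors describe the same exact models, but their statistical costs can differ exponentially. For invariant losses on bounded additive models with even Lipschitz bound $\Lambda$, the worst-case exponent is $\log\Lambda$ per variable. A polynomial separation guarantee must therefore restrict the models further, give up scale invariance of the loss, or let the loss see the regressors. The last option suffices.

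## A. Further discussions and limitations

**Limitations.** The lower bounds concern deep graphs with expanding mechanisms and make no claim about typical simulation designs. The hard models in Theorems 3.1, 3.2 and 3.4 depend on $n$, $d$ and the statistic. Their Lipschitz constants are uniformly bounded, but their higher derivatives are not. We do not determine the exact exponent under Gaussian noise.

The fits that we compare use exact mechanisms or exact conditional expectations. We show that the loss cannot reliably rank the truth above a wrong fit. We do not identify the graph returned by a particular trained regression method or local optimizer.

Invariance is essential in Theorems 3.2 and 3.4, because the variance of the last residual distinguishes the true fit from the pruned one. For dHSIC with fixed bandwidths, only Theorem 3.1 and Proposition 3.5 apply. Our upper bounds are statistical, and we give no efficient algorithm for (5).

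## B. Preliminary results

**Lemma B.1 (Mixing).** *For every $e\in\mathbb R$, $T(U+e)$ is uniform on $[0,1]$. Fix real numbers $x,e_1,\dots,e_{D-1}$ and $\delta\in(0,1]$, and define $W_1=T(x+\delta U)$ and $W_{t+1}=T(W_t+e_t)$.*

1. *The density of $W_D$ differs from 1 by at most $(2/\Lambda)^D/\delta$ almost everywhere on $[0,1]$.*
2. *If $\delta=2\Lambda^{-D}$ and every $e_t$ is within $\tau$ of an integer, then $\operatorname{TV}(W_D,U)\le D\Lambda^D\tau$.*

*Proof.* An interval of length one covers $\Lambda/2$ full periods of $T$. This gives the first claim.

Let $\beta_l:[0,1]\to[l/\Lambda,(l+1)/\Lambda]$, $l\in\mathbb Z$, be the inverse branches of $T$. The map $T$ sends a signed density $p$ to

$$\mathcal Pp=\Lambda^{-1}\sum_lp\circ\beta_l\quad\text{on }[0,1],$$

extended by zero. Write $\mathcal V_I$ for the variation of a function on $I$, and $\mathcal S_e$ for translation by $e$. The branch intervals tile $\mathbb R$, so $\mathcal V_{[0,1]}(\mathcal Pp)\le\mathcal V_{\mathbb R}(p)/\Lambda$.

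By the first claim, the density of $W_t$ is $q_t=\mathbf 1_{[0,1]}+u_t$, where $u_{t+1}=\mathcal P\mathcal S_{e_t}u_t$. The density of $x+\delta U$ has variation $2/\delta$, so $\mathcal V_{[0,1]}(u_1)\le2/(\Lambda\delta)$.

Each $u_t$ integrates to zero, so it takes a nonnegative and a nonpositive value on $[0,1]$. Hence both $\sup|u_t|$ and $|u_t(0)|+|u_t(1)|$ are at most $\mathcal V_{[0,1]}(u_t)$. In particular, $\mathcal V_{\mathbb R}(u_t)\le2\mathcal V_{[0,1]}(u_t)$. Induction gives $\mathcal V_{[0,1]}(u_t)\le(2/\Lambda)^t/\delta$, which proves part 1.

For part 2, periodicity lets us assume $|e_t|\le\tau$. Let $p_t$ be the density of $W_t$ when all shifts are zero. The $D$-fold iterate of $T$ is $\operatorname{dist}(\Lambda^Dx,2\mathbb Z)$, which has period $\delta$. Thus $p_D$ is uniform.

The preceding bounds give $\mathcal V_{\mathbb R}(p_t)\le2+2/\delta\le4/\delta$. Since $\mathcal P$ and $\mathcal S_e$ do not increase the $L^1$ norm,

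$$\|q_{t+1}-p_{t+1}\|_1\le\|q_t-p_t\|_1+\|\mathcal S_{e_t}p_t-p_t\|_1\le\|q_t-p_t\|_1+4\tau/\delta .$$

As $q_1=p_1$, the TV distance is at most $2D\tau/\delta=D\Lambda^D\tau$. ∎

Two dependent scores with the same law can be ordered the same way with probability close to one. The next lemma rules this out in our setting, uniformly in $n$.

**Lemma B.2 (Comparison).** *Let $E_1,\dots,E_J\in\mathbb R^n$ have entries with law $\mu_m$, and let $U_1,\dots,U_J\in\mathbb R^n$ have uniform entries, all independent. Put $V_k=\kappa E_k$ and $V_k'=U_k+E_k$. Let $\ell$ be any measurable real function. The probability that $\ell(V_1,\dots,V_J)$ is strictly below all $2^J-1$ values obtained by replacing some of the $V_k$ with $V_k'$ is at most $2^{-J}+2J/m$.*

*Proof.* **Step 1: correlation.** Entries of $V_k$ and $V_k'$ have a common law $\pi$. The transition kernel $P(v,\cdot)$ between them is uniform on $[v/\kappa,v/\kappa+1]$, and $0\le v/\kappa\le s:=m^{-3}$. It dominates Lebesgue measure on $[s,1]$. Hence $P=(1-s)P_0+sP_1$ for Markov kernels $P_0,P_1$, where $P_0$ does not depend on $v$.

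For $\chi\in L^2(\pi)$ with mean zero,

$$\operatorname{Var}_\pi(P\chi)=s^2\operatorname{Var}_\pi(P_1\chi)\le s^2\!\int P_1(\chi^2)\,d\pi\le s\!\int P(\chi^2)\,d\pi=s\|\chi\|^2.$$

So $P$ fixes constants and acts on mean-zero functions with norm at most $m^{-3/2}$. The mean-zero part of $L^2(\pi^n)$ is an orthogonal sum of tensor products. Each is preserved by $P^{\otimes n}$ and contains a mean-zero factor. Therefore, for one pair $(V,V')$ and square-integrable $\phi,\chi$,

$$|\operatorname{Cov}(\phi(V),\chi(V'))|\le m^{-3/2}\operatorname{sd}(\phi(V))\operatorname{sd}(\chi(V')).\tag{6}$$

**Step 2: one comparison.** Let $u$ take values in $(-\infty,\infty]$ and $w$ in $\mathbb R$. Let $V''\sim\pi^n$ be independent of $V$. We claim that

$$\mathbb P(u(V)<w(V'))\le\mathbb P(u(V)<w(V''))+2/m.\tag{7}$$

Split the law of $u(V)$ into $m$ quantile bins, breaking ties with independent randomness. This gives a partition into events $I_l$ of probability $1/m$ on which $t_{l-1}\le u(V)\le t_l$, where $t_0=-\infty$ and $t_m=\infty$.

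The function $\mathbb P(I_l\mid V)$ has variance at most $1/m$, and an indicator has standard deviation at most $1/2$. By (6),

$$\mathbb P(u(V)<w(V'))\le\sum_{l=1}^m\mathbb P(I_l,\ w(V')>t_{l-1})\le\frac1m\sum_{l=1}^m\mathbb P(w(V')>t_{l-1})+\frac1{2m}.$$

On the other hand, $\mathbb P(u(V)<w(V''))\ge m^{-1}\sum_{l=1}^m\mathbb P(w(V')>t_l)$. The two averages differ by $1/m$, which proves (7).

**Step 3: symmetry.** Condition on all pairs except the $k$-th. The event in the lemma then has the form $u(V_k)<w(V_k')$. Here $w$ is the least value among the replacements that involve $k$. The function $u$ equals the unreplaced value if that value is strictly below all replacements not involving $k$, and equals $\infty$ otherwise.

By (7), replacing $V_k'$ with an independent copy lowers the probability by at most $2/m$. Do this for each $k$ in turn. All $2J$ vectors are then i.i.d., so each of the $2^J$ choices is equally likely to be the strict minimizer. ∎

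**Restricted ANMs** (Peters et al., 2014, Condition 19, Definition 27 and Theorem 28). For an edge $i\to j$ in a graph of in-degree one, let $f$ be the mechanism and $\nu$ the log-density of $\varepsilon_j$. Consider the equation

$$\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f''f'+\nu'f'''+\frac{\nu'\nu'''f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'}.\tag{8}$$

Here $\xi$ and $f$ are evaluated at $x_i$, and $\nu$ at $x_j-f(x_i)$.

A model with $C^3$ mechanisms and positive $C^3$ densities is *restricted* if the following holds for every edge $i\to j$ and every set $A$ of non-descendants of $j$ that excludes $i$ and $j$. For some value $x_A$, the log-density $\xi$ of $X_i$ given $X_A=x_A$ violates (8) at a point where $\nu''f'\ne0$.

A causally minimal restricted ANM has an identifiable graph. Nonconstant mechanisms ensure causal minimality (their Proposition 17).

## C. Proofs and discussions

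### C.1. Theorem 3.1

*Proof.* Put $\rho=(2n/\alpha)^{1/K}$, $M=\lceil2n\rho\rceil\le3n\rho$ and $\eta=n/M\le1/2$. Let $\delta=1/N$ in case (a) and $\delta=2\Lambda^{-D}$ in case (b). In both cases $\delta N\le1$.

Choose a smooth $h:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals one on $[\eta/2,1-\eta/2]$, and satisfies $|h'|\le3/\eta$. With i.i.d. amplitudes $\theta_{kl}$, uniform on $[0,1]$, set

$$g_k(z)=K\delta\sum_{l=0}^{M-1}\theta_{kl}\,h(M\Phi(z)-l).$$

The summands have disjoint supports. Thus $0\le g_k\le K\delta\le1/(27n)$ and

$$\operatorname{Lip}(g_k)\le3K\delta M^2/n\le\delta N\le1.$$

Say that observation $i$ *owns* $\theta_{kl}$ if $M\Phi(Z_{ik})-l\in[\eta/2,1-\eta/2]$ and no other observation $i'$ has $M\Phi(Z_{i'k})\in[l,l+1)$. The variables $\Phi(Z_{ik})$ are i.i.d. uniform. For a given $k$, observation $i$ therefore owns no amplitude with probability at most $\eta+(n-1)/M\le1/\rho$.

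For fixed $i$, these events are independent over $k$. So every observation owns an amplitude, except on an event of probability at most $n\rho^{-K}=\alpha/2$. That event depends only on $Z$.

Outside it, select one owned amplitude per observation by a rule depending only on $Z$. Condition on $Z$, all noise terms and all unselected amplitudes. A selected amplitude affects only its owner. Hence $Y_{0,i}=x_i+\delta U'_i$, with fixed $x_i$ and independent uniform $U'_i$. The $W_i$ are conditionally independent, and Lemma B.1 applies to each.

In case (a), each conditional density is within $e=N(2/\Lambda)^D\le\alpha/(2\sqrt n)$ of one. Its Kullback–Leibler divergence from the uniform law is at most its $\chi^2$ divergence, which is at most $e^2$. By Pinsker's inequality, the joint conditional law is within TV distance $\sqrt n\,e\le\alpha/2$ of the uniform law on $[0,1]^n$. In case (b), this distance is at most $nD\Lambda^D\tau=\alpha/2$.

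Averaging and adding the exceptional probability proves the TV bound. With $U_i$ in place of $W_i$, the pruned residuals are a sample from a product law. The rejection probability of a test, averaged over $g$, is thus at most $\alpha'+\alpha$. Some $g$ attains this bound or less. ∎

### C.2. Theorem 3.2

*Proof of part 1.* Use (2) with $K=\lceil\sqrt d\rceil$, $D=d-K-1$ and $\alpha=0.1$. Choose the noise as follows:

- The sources and $\varepsilon_0$ are uniform on $[0,1]$.
- $\varepsilon_1,\dots,\varepsilon_{D-1}$ are uniform on $[0,\tau]\cup[1,1+\tau]$.
- $\varepsilon_D\sim\mu_{20}$.

For $n\le\Lambda^{d-4\sqrt d}$ we have $(20n)^{2/K}\le400\Lambda^{2\sqrt d}$. For large $d$, it follows that

$$2N\le21600\,K\Lambda^{d-2\sqrt d}\le\Lambda^{d-\sqrt d-2}\le\Lambda^D.$$

So Theorem 3.1(b) applies.

For every $g$ in its construction, all variables lie in $[0,3]$, and the Lipschitz constants at $Y_0$ sum to at most 2. The model thus belongs to $\mathcal M(d,\Lambda)$. Since $\varepsilon_0$ is uniform, the first claim of Lemma B.1 shows inductively that each $T(Y_t)$ is uniform. The pruned fit therefore has misfit at least

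$$\operatorname{Cov}\big(W+\varepsilon_D,\ T(Y_{D-1})/\Lambda\big)=\frac1{12\Lambda}\ge\gamma .$$

The two residual matrices differ only in their last columns, $\varepsilon_D$ and $W+\varepsilon_D$. By invariance, we may multiply the first of these by $\kappa$. Replace the $W_i$ by independent uniforms, at a cost of $0.1$ in probability. Then condition on the other columns and apply Lemma B.2 with $J=1$ and $m=20$.

Averaged over $g$, the true fit has strictly smaller loss with probability at most $0.1+0.5+0.1=0.7$. The same bound holds for some fixed $g$. ∎

For the upper bounds we use a standard covering estimate. The $\ell$-Lipschitz functions on an interval of length $a$ that vanish at a given point have a sup-norm $r$-net of logarithmic size $O(1+\ell a/r)$. Below, $r$ is a sufficiently small constant depending on $\Lambda$ and $\gamma$.

*Proof of part 3.* Normalize $\varphi(0)=\psi(0)=0$. The functions $\varphi(x_j-F_j(x))$ and $\psi(x_k)$ are bounded by $B$ on $[0,3]^d$. Cover each component of $F_j$ at precision $r/d$, and cover $\varphi$ and $\psi$ at precision $r$. This gives an $O(r)$-net of all such pairs of functions, with logarithmic size $O(d^2)$.

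Apply Hoeffding's inequality to the three averages in each empirical covariance, and take a union bound. For $n\ge Cd^2$, with probability at least $0.95$,

$$\sup_{F\in\mathcal F(d,\Lambda)}|\widehat\Delta(F)-\Delta(F)|\le\gamma/4.\tag{9}$$

On this event $\widehat\Delta(f)\le\gamma/4$, whereas $\Delta(F)\ge\gamma$ implies $\widehat\Delta(F)\ge3\gamma/4$. ∎

*Proof of part 2.* We first show that $L^*(\mathbf R^F)\ge\widehat\Delta(F)$ for every $F\in\mathcal F(d,\Lambda)$.

Fix $j$ and a non-descendant $k\ne j$. In (4), use a topological order of $\mathcal G$ with $j$ removed, and let the functions $H$ be the corresponding components of $F$. Let $a_l$ and $b_l$ be the range and minimum of residual column $l$. No ancestor of $k$ is $j$, so the decoder with output $k$ reproduces $X_k$ on every observation. A 1-Lipschitz function of $R_j^F$ is a $B$-Lipschitz function of $S_j$. Every covariance in $\widehat\Delta(F)$ therefore occurs in (5).

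By (9), it remains to show that $L^*(\mathbf R^f)\le\gamma/2$ with probability at least $0.95$.

Approximate each $a_l$, $b_l$ and $H_{lk}$ to precision $r'=r/(d\Lambda^d)$. Clipping is 1-Lipschitz, so the error at a node of (4) is at most $dr'$ plus $\Lambda$ times the largest earlier error. The output error is at most $dr'\Lambda^d=r$.

There are at most $d^2$ functions, $2d$ scalars and $d!\,d$ choices of order and output. Including $j$, $\varphi$ and $\psi$, the pairs of functions in (5) have a deterministic $O(r)$-net of logarithmic size $O(d^2/r')=O(d^3\Lambda^d)$.

For the true fit, column $S_j$ is exchangeable and independent of $S_{-j}$. Permuting its entries uniformly at random leaves the joint law unchanged. For fixed vectors in $[-B,B]^n$ and $[-3,3]^n$, the empirical covariance has mean zero under this permutation. A transposition changes it by at most $12B/n$.

Reveal the permutation one position at a time. Azuma's inequality bounds the probability that the covariance exceeds $\gamma/4$ by

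$$\exp\Big(-\frac{n(\gamma/4)^2}{288B^2}\Big).$$

Choose $r$ so that passing to the net changes each covariance by at most $\gamma/4$. A union bound finishes the proof for $n\ge Cd^3\Lambda^d$. ∎

### C.3. Theorem 3.4

*Proof.* **Step 1: the model.** Choose $J$ with $2^{-J}\le\beta/4$ and an integer $m\ge8J/\beta$. Put $\alpha=\beta/(4J)$ and $c=1/(6J)$.

Divide the variables into $J$ independent models of the form (2), each with $K=1$, $\Lambda=4$ and $D\ge\lfloor d/J\rfloor-2$. In each path let $\varepsilon_D\sim\mu_m$, and let $\varepsilon_{D-1}$ be $U+U'$ plus an independent standard Gaussian. The source and all other noise terms are standard Gaussian.

Condition (a) reads $216\,n^{7/2}\le\alpha^32^D$. It holds for $n\le e^{cd}$ and large $d$, since $7/12<\log2$.

Let $\mathcal E$ be the event that the true fit has strictly smaller loss than all $2^J-1$ fits obtained by pruning last edges. Draw $g$ independently for each path. Theorem 3.1 and Lemma B.2 give, on average over these draws,

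$$\mathbb P(\mathcal E)\le J\alpha+2^{-J}+2J/m\le3\beta/4.$$

Fix functions $g$, none identically zero, for which this bound holds.

**Step 2: smoothing.** Convolve $T$ with a symmetric smooth probability density supported on $[-\zeta,\zeta]$. The result $\tilde T$ is smooth, 4-Lipschitz and 1-periodic. It equals $T$ at distance more than $\zeta$ from the corners. Replace $T$ by $\tilde T$, and add independent $\mathcal N(0,\zeta^2)$ noise to each sink.

All variables have densities, so the probability that any observation comes within $\zeta$ of a corner tends to zero with $\zeta$. The sink noise converges in TV because $\mu_m$ has a density. For small $\zeta$, the smoothed model therefore satisfies $\mathbb P(\mathcal E)\le\beta$. It also satisfies part 1.

The variable $\varepsilon_{D-1}$ is uniform modulo one, so $\operatorname{Var}\tilde T(Y_{D-1})\to1/12$ as $\zeta\to0$. The sink noise has variance at most $m^{-6}+\zeta^2$, and $m\ge8$. This gives part 2.

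**Step 3: the regression residuals.** If $\mathcal G\ge\mathcal G_0$, the parents of each node in $\mathcal G$ include its true parents and none of its true descendants. So $\mathbf R^{\mathcal G}$ consists of the centered noise terms. If $\mathcal G$ deletes some last edges, $\mathbf R^{\mathcal G}$ is the matrix of the corresponding pruned fit, up to column shifts.

Now list the paths one after another, each in causal order, but swap $Y_{D-1}$ and $Y_D$ in the pruned paths. We claim that the complete DAG of this order has the same residuals as the pruned DAG.

In a swapped path, the regression of $Y_D$ on its predecessors is constant, because $\varepsilon_{D-1}$ is uniform modulo one and $\tilde T$ is 1-periodic.

For the regression of $Y_{D-1}$, note that the characteristic function of $\varepsilon_{D-1}$ has a double zero at $2\pi l$ for every integer $l\ne0$. Hence $\varepsilon_{D-1}-\mathbb E\varepsilon_{D-1}$ is orthogonal to $e^{2\pi\mathrm il\varepsilon_{D-1}}$ for all $l\in\mathbb Z$, and

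$$\mathbb E[\varepsilon_{D-1}\mid\varepsilon_{D-1}\bmod1]=\mathbb E\varepsilon_{D-1}.$$

The predecessors of $Y_{D-1}$, including $Y_D$, are functions of $\varepsilon_{D-1}\bmod1$ and of variables independent of $\varepsilon_{D-1}$. Its residual is therefore still $\varepsilon_{D-1}-\mathbb E\varepsilon_{D-1}$. The remaining residuals are unchanged. This proves the claim, so part 3 holds on the complement of $\mathcal E$.

**Step 4: identifiability.** Fix an edge $i\to j$ and a set $A$ as in Appendix B. Since the graph is a union of paths, $A$ contains no descendant of $i$. The conditional density of $X_i$ is thus a convolution with a Gaussian. Its logarithm $\xi$ is analytic and not affine, so $\xi''$ has isolated zeros.

Each mechanism, whether $\tilde T$ or $z+g(z)$, is affine with nonzero slope on some interval and is not affine on $\mathbb R$. Suppose that (8) holds wherever $\nu''f'\ne0$. There are two cases.

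*The noise $\varepsilon_j$ is Gaussian.* Then $\nu'''=0$, $\nu''$ is a nonzero constant, and $\nu'$ takes every real value as $x_j$ varies. So (8) forces $f'''f'=(f'')^2$ wherever $f'\ne0$, that is, $(f''/f')'=0$. Take the maximal interval on which $f'\ne0$ that contains the affine piece. On it, $f'$ is a nonzero constant. By continuity the interval is all of $\mathbb R$, a contradiction.

*The noise is $\varepsilon_j=V+\mathcal N(0,\sigma^2)$ with $V$ bounded and nonconstant.* Choose $x_i$ inside the affine piece with $\xi''(x_i)\ne0$. Equation (8) makes $\nu'''/\nu''$ constant wherever $\nu''\ne0$. By analyticity, $\nu''(t)=ae^{bt}$ for constants $a,b$. But

$$\nu''(t)=-\sigma^{-2}+\sigma^{-4}\operatorname{Var}(V\mid\varepsilon_j=t)$$

is bounded, so it is constant and $\varepsilon_j$ is Gaussian. Cramér's decomposition theorem then makes $V$ Gaussian, a contradiction.

The model is therefore restricted. Its mechanisms are nonconstant, so it is causally minimal. ∎

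### C.4. Proposition 3.5

*Proof.* Given its first $b$ binary digits, $X_1$ is uniform on an interval of length $2^{-b}$. Condition also on $\varepsilon_2,\dots,\varepsilon_d$. By Lemma B.1 with $D=d-1$, the conditional density of $W$ is within $2^{b-d+1}$ of one. Pinsker's inequality, used as in Appendix C.1, gives part 1.

For part 2, $W$ is exactly uniform, so $Q^\otimes$ is obtained by replacing $W$ with an independent $U$. Truncating the first coordinate changes the integral of $h$ by at most $2^{-b}$ under each law. After truncation, the two integrals differ by at most $2^{b-d+1}$. Taking $b=\lfloor d/2\rfloor$ gives

$$2^{1-b}+2^{b-d+1}\le5\cdot2^{-d/2}.\qquad∎$$
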